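# A Short Proof of the Regret Bounds for Newsvendor Problems with Demand Shocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A newsvendor whose demand changes without warning needs guarantees that do not depend on a demand distribution. O'Neil, Zhao, Sun, and Wei (2016) give two such guarantees for their algorithm Weighted Majority Newsvendor Shifting (WMNS), assuming that demands are fully observed and that demands and expert recommendations lie in a known range. The first compares WMNS with the best expert over any window of consecutive periods. The second compares its static-expert version with the best ordering plan that changes a limited number of times. We give a short, self-contained proof of both, with the original assumptions and constants. The proof keeps the total-weight method of Littlestone and Warmuth (1994) but needs no auxiliary lemma. Starting the analysis when an expert was last consulted replaces the usual invariant on the weights, and one triangle inequality replaces the minimax analysis of the static experts.

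***Subject Areas: Demand Shocks, Expert Advice, Inventory Management, Newsvendor Problem, and Regret Bounds.***

## INTRODUCTION AND MOTIVATION

A seller of perishable goods commits to a stock level before customers arrive, and then pays for every unit left over and every sale missed. Past demand helps with this decision only while the market stays the same. After a demand shock, such as a competitor's promotion, the old data can mislead.

O'Neil, Zhao, Sun, and Wei (2016) address this problem with WMNS. The algorithm orders a weighted average of expert recommendations and temporarily ignores experts with small weights. Its variant WMNS–DSE uses a "diversity of static experts," each of whom always recommends the same quantity. Their analysis culminates in their Theorem 2, which bounds the regret of WMNS–DSE against a clairvoyant seller who may change the order quantity $k-1$ times. That result rests on a bound for arbitrary experts (their Theorem 1), a minimax analysis of the static experts, and an approximation lemma (their Lemma 1).

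In this article, we prove both theorems from the definition of the algorithm, under the same assumption of observed demands in a known range. Two observations shorten the argument.

First, we start the accounting for a window at the last period, up to the start of the window, in which the comparison expert was consulted. At that moment the expert's weight is large by definition, so no lower bound on the weights has to be maintained.

Second, newsvendor regret satisfies the triangle inequality, although it is not symmetric. The cost of replacing an order by a static expert's recommendation can therefore be bounded without asking where the demand falls.

The complete proof consists of inequalities (A1), (A2), and (B1) and their justifications in Appendices A and B. It invokes no result from the literature.

## LITERATURE REVIEW

We first review related ordering policies and then identify the parts of our proof that come from machine learning.

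### Newsvendor Problem with Incomplete Demand Information

The weighted majority approach to the newsvendor problem appears in O'Neil and Chaudhary (2008) and O'Neil (2009). The algorithm and the two theorems treated here are those of O'Neil et al. (2016), whose static experts use the minimax regret order of Vairaktarakis (2000).

Other online policies have guarantees of a similar kind. Levina, Levin, McGill, Nediak, and Vovk (2010) apply the weak aggregating algorithm, and Zhang, Vovk, and Zhang (2014) compete with switching order quantities. Lugosi, Markakis, and Neu (2024) allow censored demand, and Ichikawa, Takemura, and Matsuoka (2026) bound dynamic regret in online inventory optimization. These results concern algorithms other than WMNS.

Up to scale, newsvendor regret is the loss function of quantile regression (Koenker & Bassett, 1978). Its convexity and subadditivity are well known.

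### Machine Learning and Expert Advice Problems

The closest earlier argument is that of Littlestone and Warmuth (1994). Their analysis of algorithm WMC bounds the total weight from above through the learner's loss, and from below through one expert's weight. We use this method and its two standard exponential estimates, which also appear in Freund and Schapire (1997).

Their algorithm WML stops reducing small weights. Its analysis establishes a floor on every relative weight and carries the floor from one subsequence to the next. The floor holds because a weight was above the threshold when it was last reduced. Our choice of starting period uses that same idea, but places it inside the main inequality.

Floors can also be enforced by sharing weight (Herbster & Warmuth, 1998) or by projection. Cesa-Bianchi, Gaillard, Lugosi, and Stoltz (2012) give a unified analysis of those two updates, neither of which WMNS uses.

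## ALGORITHM DESCRIPTION AND THEORETICAL BOUNDS

Table 1 lists the notation, which follows O'Neil et al. (2016) apart from the abbreviations $u$, $h$, $\alpha$, and $W^{(j)}$. As usual, the underage and overage costs $u$ and $h$ are nonnegative and not both zero, and $m<M$.

**Table 1:** Major notation.

| Symbol | Meaning |
|---|---|
| $c,\ r,\ s,\ c_u$ | Unit cost, revenue, salvage value, and understock cost |
| $u=r-c+c_u$ | Unit underage cost |
| $h=c-s$ | Unit overage cost |
| $[m,M]$ | Known demand range |
| $\mathbf C=(M-m)\max\{u,h\}$ | Largest regret in one period |
| $K,\ t$ | Numbers of experts and periods |
| $d^{(j)},\ \gamma^{(j)}$ | Demand and WMNS order in period $j$ |
| $p_i^{(j)},\ w_i^{(j)}$ | Recommendation and weight of expert $i$ in period $j$ |
| $W^{(j)}=\sum_{i=1}^K w_i^{(j)}$ | Total weight |
| $\beta,\ \delta\in(0,1)$ | Weight update and weight limiting parameters |
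| $\alpha=(1-\beta)(1-\delta)$ | Common denominator of the bounds |

An order $q$ facing demand $d$ earns

$$\pi(q,d)=r\min\{d,q\}-cq-c_u\max\{0,d-q\}+s\max\{0,q-d\}.$$

Its absolute regret $R_a(q,d)=\pi(d,d)-\pi(q,d)$ equals $h(q-d)$ if $q\ge d$ and $u(d-q)$ otherwise. That is,

$$R_a(q,d)=\max\{h(q-d),\ u(d-q)\}. \tag{1}$$

Hence $R_a$ is convex in $q$, and it lies in $[0,\mathbf C]$ when $q,d\in[m,M]$. Since a maximum of sums is at most the sum of the maxima, (1) also gives

$$R_a(p,d)\le R_a(p,q)+R_a(q,d)\qquad\text{for all real }p,q,d. \tag{2}$$

**Algorithm 1. WMNS** (O'Neil et al., 2016)

*Step 1.* **Initialize.** Set $w_i^{(1)}=1$ for $i=1,\dots,K$. Then carry out Steps 2 and 3 for $j=1,\dots,t$.

*Step 2.* **Order.** Consult the experts in $\mathcal U^{(j)}=\{i: w_i^{(j)}>\delta W^{(j)}/K\}$ and order

$$\gamma^{(j)}=\frac{\sum_{i\in\mathcal U^{(j)}}w_i^{(j)}p_i^{(j)}}{\sum_{i\in\mathcal U^{(j)}}w_i^{(j)}}.$$

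*Step 3.* **Update.** Observe $d^{(j)}$. For $i\in\mathcal U^{(j)}$, set

$$w_i^{(j+1)}=w_i^{(j)}\left[1-(1-\beta)R_a\big(p_i^{(j)},d^{(j)}\big)/\mathbf C\right].$$

Leave the other weights unchanged.

When demands and recommendations lie in $[m,M]$, every update factor lies in $[\beta,1]$. The weights therefore stay positive, a heaviest expert is always consulted, and $\gamma^{(j)}$ is a well-defined point of $[m,M]$.

### Shifting Target/Demand Shocks

The first bound holds on every window, whatever happened before it.

**Theorem 1** (O'Neil et al., 2016)**:** Suppose that all demands and recommendations lie in $[m,M]$. For all $1\le \mathit{init}\le \mathit{fin}\le t$, WMNS satisfies

$$\sum_{j=\mathit{init}}^{\mathit{fin}}R_a\big(\gamma^{(j)},d^{(j)}\big)\le\frac{\mathbf C\ln\frac{K}{\beta\delta}}{(1-\beta)(1-\delta)}+\frac{\ln\frac1\beta}{(1-\beta)(1-\delta)}\,\min_i\sum_{j=\mathit{init}}^{\mathit{fin}}R_a\big(p_i^{(j)},d^{(j)}\big).$$

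The proof is in Appendix A. Intuitively, the total weight shrinks whenever WMNS incurs regret, yet it cannot fall below the weight of a good expert. That expert held more than a $\delta/K$ share when last consulted, and was penalized at most once between then and the start of the window.

### Diversity of Static Experts

WMNS–DSE divides $[m,M]$ into $K$ cells $[e_{i-1},e_i]$, where $e_i=m+i\Delta$ and $\Delta=(M-m)/K$. It runs Algorithm 1 with expert $i$ always recommending

$$p_i^{stat}=e_i-\frac{h\Delta}{u+h}=e_{i-1}+\frac{u\Delta}{u+h}. \tag{3}$$

Our proof needs only this definition. It does not use the minimax optimality of these recommendations or of the equal spacing.

### WMNS–DSE Regret Bounds

**Definition 1:** A *$k$-block plan* is a sequence of real order quantities $q^{(1)},\dots,q^{(t)}$ that changes value at most $k-1$ times. The benchmark SSTOPT knows all demands and uses a $k$-block plan with the least total absolute regret.

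**Theorem 2** (O'Neil et al., 2016)**:** Suppose that all demands lie in $[m,M]$. For every $k$-block plan, and in particular for that of SSTOPT, WMNS–DSE satisfies

$$\begin{aligned}\sum_{j=1}^{t}R_a\big(\gamma^{(j)},d^{(j)}\big)\le{}&\frac{k\,\mathbf C\ln\frac{K}{\beta\delta}}{(1-\beta)(1-\delta)}+\frac{\ln\big(\frac1\beta\big)(M-m)(c-s)(r-c+c_u)\,t}{K(r-s+c_u)(1-\beta)(1-\delta)}\\&+\frac{\ln\frac1\beta}{(1-\beta)(1-\delta)}\sum_{j=1}^{t}R_a\big(q^{(j)},d^{(j)}\big).\end{aligned}$$

The proof is in Appendix B. The three terms pay for finding a good expert in each block, for rounding the plan to the static recommendations, and for the plan's own regret.

## COMPARISON WITH EARLIER PROOFS

The simplest earlier proof we know is the route described by O'Neil et al. (2016), which combines the WMC and WML arguments with their approximation lemma. Table 2 shows what changes.

**Table 2:** Steps in the two proofs.

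| Task | Earlier route | This article |
|---|---|---|
| Relate regret to total weight | WMC estimate | The same estimate, (A1) |
| Handle the history before a window | A floor on all relative weights at all times | The definition of $\mathcal U^{(j)}$, for one expert in one period |
| Compare a fixed order with a static expert | Minimax calculation for demand inside a cell, then Lemma 1 for arbitrary demands | One inequality, (B1), with no cases on the demand |

For Theorem 1 the saving is modest, since the method is unchanged and one intermediate statement disappears. The larger saving is in the passage to Theorem 2. The familiar shortcut for that passage, a Lipschitz estimate, would lose strength. It bounds the rounding cost by $\Delta\max\{u,h\}^2/(u+h)$, which exceeds the required $\Delta uh/(u+h)$ whenever $u\ne h$. Inequality (2) is just as brief and gives the required constant.

This comparison has a limitation. We did not have access to the online appendix of O'Neil et al. (2016) or to the full texts of its two precursors. Table 2 reflects the published article and the standard weighted majority argument, and we cannot rule out that either shortcut appears in those documents.

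## CONCLUDING REMARKS

In this article, we prove both regret bounds of O'Neil et al. (2016) with their original constants, for every demand sequence in the assumed range. The proof also shows which properties of the cost matter. Theorem 1 uses only that regret is convex in the order and lies in $[0,\mathbf C]$. The rounding step of Theorem 2 uses only the triangle inequality and the fact that every order in the range is close, as measured by $R_a$, to some static recommendation.

The argument does not cover censored demand, under which Step 3 cannot in general be computed. It also does not cover the capped update that the original authors suggest for demands outside $[m,M]$.

## SUPPORTING INFORMATION

### Appendix A: Proof of Theorem 1

Write $\ell^{(j)}=R_a(\gamma^{(j)},d^{(j)})/\mathbf C$ and $\ell_i^{(j)}=R_a(p_i^{(j)},d^{(j)})/\mathbf C$. These numbers lie in $[0,1]$. Let $L$ and $L_i$ be their respective sums over $\mathit{init}\le j\le\mathit{fin}$.

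The experts not consulted in period $j$ have combined weight at most $K\cdot\delta W^{(j)}/K=\delta W^{(j)}$. Step 3 and the convexity of $R_a$ in the order thus give

$$W^{(j)}-W^{(j+1)}=(1-\beta)\sum_{i\in\mathcal U^{(j)}}w_i^{(j)}\ell_i^{(j)}\ \ge\ (1-\beta)\,\ell^{(j)}\sum_{i\in\mathcal U^{(j)}}w_i^{(j)}\ \ge\ \alpha\,\ell^{(j)}W^{(j)}. \tag{A1}$$

Since $1-x\le\exp(-x)$, it follows that $W^{(j+1)}\le W^{(j)}\exp(-\alpha\ell^{(j)})\le W^{(j)}$.

Fix an expert $i$, and let $\tau$ be the last of the periods $1,\dots,\mathit{init}$ in which $i$ is consulted. It exists because everyone is consulted in period 1, and by definition $w_i^{(\tau)}>\delta W^{(\tau)}/K$.

In the periods $\tau\le j<\mathit{init}$, this weight is updated at most once, by a factor of at least $\beta$. In each period $j$ of the window, it is multiplied by $1$ or by $1-(1-\beta)\ell_i^{(j)}$. Both factors are at least $\beta^{\ell_i^{(j)}}$, because the convex function $\beta^x$ lies below its chord $1-(1-\beta)x$ on $[0,1]$. Therefore

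$$\frac{\delta}{K}\,\beta^{\,1+L_i}\ \le\ \frac{w_i^{(\mathit{fin}+1)}}{W^{(\tau)}}\ \le\ \frac{W^{(\mathit{fin}+1)}}{W^{(\tau)}}\ \le\ \exp(-\alpha L). \tag{A2}$$

Taking logarithms gives $\alpha L\le\ln\frac{K}{\beta\delta}+L_i\ln\frac1\beta$. Multiply by $\mathbf C/\alpha$ and minimize over $i$. ∎

### Appendix B: Proof of Theorem 2

We may assume that the plan lies in $[m,M]$, since moving each order to the nearest point of that range adds neither regret nor changes of value.

Split the periods into at most $k$ windows on which the plan is constant. For a window with order $q$, choose $i$ with $e_{i-1}\le q\le e_i$. By (3), both $h(p_i^{stat}-q)$ and $u(q-p_i^{stat})$ are at most $\Delta uh/(u+h)$. So (2) and (1) give, for every demand $d$,

$$R_a\big(p_i^{stat},d\big)\ \le\ R_a\big(p_i^{stat},q\big)+R_a(q,d)\ \le\ \frac{\Delta uh}{u+h}+R_a(q,d). \tag{B1}$$

Apply Theorem 1 to each window, bound its minimum using (B1), and add over the windows. The result is the stated bound, because the window lengths sum to $t$ and

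$$\frac{\Delta uh}{u+h}=\frac{(M-m)(c-s)(r-c+c_u)}{K(r-s+c_u)}.\qquad ∎$$
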